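# Relaxation Time of the One-Dimensional Ising Model without Detailed Balance Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, the relaxation time of the irreversible Glauber dynamics of Sakai and Hukushima on a ring of $N$ spins, for every $N$ and every large correlation length $\xi$. Put $K=N/\xi$. For $K\ge1$, the relaxation time is $\min\{\xi^2,\xi K^{3/2}\}$ for the switching rate of Turitsyn, Chertkov and Vucelja, and $\min\{\xi^2,\xi K^2\}$ for the second rate of Sakai and Hukushima. For $K\le1$, both times are $\xi^2/N$. The integrated autocorrelation time of a single spin has the same order, and no switching rate does better than the first one. Thus the dynamical exponent of the whole chain is $1$ only when $N$ is of order $\xi$. It rises continuously with $N$ and returns to $2$ at $N=\xi^{5/3}$ and $N=\xi^{3/2}$, respectively. We also prove that the approximate formula of Sakai and Hukushima for the magnetization is asymptotically exact.

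**Keywords:** Markov chain Monte Carlo, Ising model, Glauber dynamics, skew detailed balance condition, dynamical critical exponent

## 1. Introduction

Reversible Markov chain Monte Carlo methods with local updates are slow near a critical point. For the Ising chain, Glauber's relaxation time is of order $\xi^z$ with $z=2$ [1], and $z\ge2$ also holds in higher dimensions [2]. Lifting [3, 4] tries to avoid this diffusive behavior by adding a variable that remembers a direction of motion. Turitsyn, Chertkov and Vucelja [5] formulated it through the skew detailed balance condition (SDBC). They, and Fernandes and Weigel [6], observed a reduced dynamical exponent in the mean-field Ising model.

Sakai and Hukushima [7] took the question to the Ising chain, whose critical point is at zero temperature. They compared three rates for switching the direction, called the SH$_1$, SH$_2$ and TCV types. For the magnetization they obtained a constant gain with the SH$_1$ type and, under a closure approximation, $z=1$ with the SH$_2$ type. The TCV type was the fastest in their simulations, and they left its analysis open. Their model is reviewed in [8], and the method is extended to Potts models in [9].

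Rigorous results on SDBC are mostly of two kinds. Some concern systems with one relevant coordinate, such as the scaling limit of Bierkens and Roberts for the Curie–Weiss model [10]. Others are general comparisons. Andrieu and Livingstone [11] show that less frequent switching lowers asymptotic variances, and Gagnon and Maire [12] bound the possible loss caused by lifting. Eberle and Lörler [13] recently obtained sharp relaxation times for lifted random walks and related processes. These results do not give the size of the gain when one direction variable drives many interacting domain walls. To our knowledge, the order of the relaxation time in the model of [7] has remained unknown for both the SH$_2$ and the TCV type.

In this paper we prove matching upper and lower bounds for this time, uniformly in the size and the temperature. The answer depends on the number of domain walls, which is of order $K=N/\xi$. The acceleration found in [7] extends to all observables when $K$ is of order one. As $K$ grows, the magnetization stays fast, while an individual spin slows down as a power of $K$.

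In §2 we collect facts about the reversible dynamics. In §3 we define the irreversible dynamics, state the main theorem, and treat the magnetization and the SH$_1$ type. The upper bound is proved in §4 and the lower bound in §5. A summary and discussion are given in §6.

## 2. Reversible Glauber Dynamics

### 2.1 Ising model in one dimension

Let $\sigma\in\{\pm1\}^{\mathbb Z_N}$ with $N\ge3$. The equilibrium distribution is
$$\pi(\sigma)\propto\prod_j(1+\theta\sigma_j\sigma_{j+1}),\qquad \theta=\tanh\beta J=e^{-1/\xi}.$$
We put
$$\gamma=\tanh2\beta J,\qquad \mu=1-\gamma\asymp\xi^{-2},\qquad K=N/\xi .$$
Throughout, $\xi\ge\xi_0$ for a large absolute constant $\xi_0$. Positive constants $c,C$, and those implied by $\asymp$, may depend only on the parameter $\delta$ of §3 and on any indicated subscript. Averages, inner products and norms refer to $\pi$, and $\langle f;\mathcal U\rangle=\langle f1_{\mathcal U}\rangle$.

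A *wall* is a bond with unequal spins, and $n$ is the number of walls. A *domain* is an arc between consecutive walls. A *singleton* is a domain with one site. Under $\pi$, the walls are independent with density $(1-\theta)/2\le1/(2\xi)$, conditioned on $n$ being even. Adding two walls multiplies $\pi$ by at most $\xi^{-2}$.

The magnetization $M=\sum_j\sigma_j$ satisfies
$$\|M\|^2=N\,\frac{1+\theta}{1-\theta}\tanh\frac K2\asymp N\min\{N,\xi\}.\tag{2.1}$$
Lebowitz's inequality [14] gives $\langle M^4\rangle\le3\|M\|^4$. By the Paley–Zygmund inequality, $\pi(|M|\ge\|M\|/2)\ge3/16$. Comparing a function $h$ with its mean on this event gives
$$\|h\|^2\le C\operatorname{Var}h+C\,\frac{\langle h,|M|h\rangle}{\|M\|}.\tag{2.2}$$

### 2.2 Single-spin and block updates

Let $\sigma^j$ be $\sigma$ with the $j$-th spin flipped, and let $\nabla_jg=g(\sigma^j)-g(\sigma)$. Glauber's rates, the negative generator and the Dirichlet form are
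$$c_j=\tfrac12\left[1-\tfrac\gamma2\sigma_j(\sigma_{j-1}+\sigma_{j+1})\right],\qquad H=-\sum_jc_j\nabla_j,\qquad\mathcal E(g)=\langle g,Hg\rangle .$$
A wall moves in each direction at rate $1/2$. A singleton is born at rate $\mu/2$ and dies at rate $(1+\gamma)/2$.

For $b\ge2$, let $B_x=\{x+1,\dots,x+b-1\}$. Let $\pi_x(\sigma,\cdot)$ be $\pi$ conditioned to agree with $\sigma$ outside $B_x$, and put
$$a^{\rm hb}_x(\sigma,\sigma')=b^{-1}\pi(\sigma)\,\pi_x(\sigma,\sigma')\,1_{\sigma\ne\sigma'} .$$

**Lemma 1.** *For every $w$, we have $\operatorname{Var}w\le\mathcal E(w)/\mu$. If $2\le b\le\min\{\xi,N-1\}$, then*
$$\operatorname{Var}w\le C(\xi/b)^2\sum_{x,\sigma,\sigma'}a^{\rm hb}_x(\sigma,\sigma')\,|w(\sigma)-w(\sigma')|^2 .\tag{2.3}$$

*Proof.* We use the standard monotonicity argument; cf. [15]. Resample each $B_x$ at rate one. The conditional mean of $\sigma_{x+j}$ is linear in $\sigma_x$ and $\sigma_{x+b}$, with coefficients summing to $(\theta^j+\theta^{b-j})/(1+\theta^b)$. Hence $M$ is an eigenfunction, with decay rate
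$$\nu_b=\sum_{j=1}^{b-1}\frac{(1-\theta^j)(1-\theta^{b-j})}{1+\theta^b}\ge c\,b^3/\xi^2 .$$
Under the monotone coupling, the evolutions of the two constant states have mean Hamming distance $Ne^{-\nu_bt}$. The spectral gap is therefore $\nu_b$, which gives (2.3). The case $b=2$ is the Glauber dynamics, and $\nu_2=\mu$. ∎

## 3. Irreversible Glauber Dynamics

### 3.1 Skew detailed balance condition

Fix $\delta\in(0,1]$ and add a direction $\varepsilon=\pm1$. As in [7], with the time constant set to one, the spin $\sigma_j$ flips at rate
$$w_j(\sigma,\varepsilon)=c_j(\sigma)(1-\delta\varepsilon\sigma_j).$$
These rates satisfy the SDBC, $\pi(\sigma)w_j(\sigma,\varepsilon)=\pi(\sigma^j)w_j(\sigma^j,-\varepsilon)$.

The direction switches at rate $\lambda(\sigma,\varepsilon)$. The distribution $\pi/2$ is stationary exactly when the total rate $\sum_jw_j+\lambda$ does not depend on $\varepsilon$. Since $\sum_jc_j\sigma_j=\mu M/2$, the admissible rates are
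$$\lambda(\sigma,\varepsilon)=\tfrac12\delta\mu\,[\rho(\sigma)+\varepsilon M(\sigma)],\qquad\rho\ge|M| .\tag{3.1}$$
The three types are
$$\text{TCV: }\rho=|M|,\qquad\text{SH}_2\text{: }\rho=N,\qquad\text{SH}_1\text{: }\delta\mu\rho=2\textstyle\sum_jc_j .$$
The family $\rho=\max\{|M|,\kappa N\}$, $0\le\kappa\le1$, interpolates between the TCV type ($\kappa=0$) and the SH$_2$ type ($\kappa=1$).

Let $L$ be the generator, acting on mean-zero functions of $(\sigma,\varepsilon)$. The relaxation time, and the integrated autocorrelation time of a real mean-zero observable $f(\sigma)$, are
$$\tau_{\rm rel}=\inf\{t:\|e^{tL}\|\le e^{-1}\},\qquad\tau_{\rm int}(f)=\int_0^\infty\frac{\langle f,e^{tL}f\rangle}{\|f\|^2}\,dt .$$
Submultiplicativity of the norm gives $\tau_{\rm int}(f)\le2\tau_{\rm rel}$ for every $f$.

### 3.2 Relaxation time for all sizes

Define
$$T_\kappa=\begin{cases}\xi^2/N,&N\le\xi,\\[2pt]\min\{\xi^2,\ \xi(K^{3/2}+\kappa K^2)\},&N>\xi.\end{cases}$$

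**Theorem.** *Fix $\delta\in(0,1]$. For all $\xi\ge\xi_0$, $N\ge3$ and $\kappa\in[0,1]$, the dynamics with $\rho=\max\{|M|,\kappa N\}$ satisfies*
$$cT_\kappa\le\tau_{\rm int}(\sigma_1)\le2\tau_{\rm rel}\le CT_\kappa .$$
*For every admissible switching rate,*
$$cT_0\le\tau_{\rm int}(\sigma_1)\le2\tau_{\rm rel}\le C\xi^2 .$$

For $N\asymp\xi^p$, this gives $\tau_{\rm rel}\asymp\xi^z$ with the following exponents.

| | $0\le p\le1$ | $1\le p\le3/2$ | $3/2\le p\le5/3$ | $p\ge5/3$ |
|---|---|---|---|---|
| TCV | $2-p$ | $(3p-1)/2$ | $(3p-1)/2$ | $2$ |
| SH$_2$ | $2-p$ | $2p-1$ | $2$ | $2$ |

### 3.3 Variational formula

Put $D=-\sum_jc_j\sigma_j\nabla_j$. Detailed balance of the rates $c_j$ gives $D+D^*=\mu M$. Writing $u=g(\sigma)+\varepsilon h(\sigma)$, we obtain
$$-Lu=(Hg+\delta D^*h)+\varepsilon\left[(H+\delta\mu\rho)h-\delta Dg\right].\tag{3.2}$$
In particular,
$$\widehat{\mathcal E}(u):=\operatorname{Re}\langle u,-Lu\rangle=\mathcal E(g)+\mathcal E(h)+\delta\mu\langle h,\rho h\rangle .\tag{3.3}$$
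Eliminating $h$ from $-Lu=f$ gives
$$\left[H+\delta^2D^*(H+\delta\mu\rho)^{-1}D\right]g=f .$$
The operator on the left is symmetric and is positive definite on mean-zero functions. Therefore
$$\|f\|^2\tau_{\rm int}(f)=\sup_g\frac{\langle f,g\rangle^2}{Q(g)},\qquad Q(g)=\mathcal E(g)+\delta^2\sup_h\frac{\langle h,Dg\rangle^2}{\mathcal E(h)+\delta\mu\langle h,\rho h\rangle},\tag{3.4}$$
where $g$ and $h$ are real and $g$ is nonconstant. The formula shows that $\tau_{\rm int}(f)$ increases with $\rho$, in agreement with [11].

### 3.4 The magnetization and the SH$_1$ type

**Proposition 2.** *Let $N\ge\xi$ in (a) and (b).*

*(a) For the SH$_2$ type,*
$$\tau_{\rm int}(M)^{-1}=\left(1-\gamma+\delta\sqrt{1-\gamma^2}\right)\left(1+O(1/K)\right).$$

*(b) For the TCV type, $\tau_{\rm int}(M)\le C\xi/\sqrt K$.*

*(c) For the SH$_1$ type, $\tau_{\rm int}(f)$ is at least $(1+\delta^2)^{-1}$ times its Glauber value, for every $f$. In particular $\tau_{\rm rel}\asymp\xi^2$ for all $N$.*

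Part (a) is the formula that was derived in [7] from the closure approximation.

*Proof.* Since $HM=\mu M$, we have $\mathcal E(g)\ge\mu\langle M,g\rangle^2/\|M\|^2$. Also $\langle1,Dg\rangle=\mu\langle M,g\rangle$. Taking $h=1$ in (3.4) gives
$$\tau_{\rm int}(M)^{-1}\ge\mu+\delta\mu\|M\|^2/\langle\rho\rangle .$$
Together with (2.1), this proves (b). Because $\mu\|M\|^2/N=\sqrt{1-\gamma^2}\,\tanh(K/2)$, it also proves the lower bound in (a).

For the upper bound in (a), take $g=M$. The function $DM=\mu N+2\gamma n$ has mean $\mu\|M\|^2\asymp K$ and variance $O(K)$. Hence
$$\frac{Q(M)}{\|M\|^2}\le\mu+\frac{\delta\|DM\|^2}{\mu N\|M\|^2}=\mu+\frac{\delta\mu\|M\|^2}{N}\left(1+O(1/K)\right).$$

For (c), the inequality $(Dg)^2\le(\sum_jc_j)\sum_jc_j(\nabla_jg)^2$ gives $Q\le(1+\delta^2)\mathcal E$. Taking $f=M$ shows $\tau_{\rm rel}\ge c\xi^2$. The reverse bound is proved in §4.1. ∎

## 4. Upper Bound on the Relaxation Time

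### 4.1 Reduction to a growth process

We use Wei's theorem [16, Theorem 1.3], which was applied to Markov processes in [13]. It states that a generator $L$ of a contraction semigroup on a complex Hilbert space satisfies
$$\|e^{tL}\|\le5e^{-t\Psi},\qquad\Psi=\inf\{\|(i\omega-L)u\|:\ \omega\in\mathbb R,\ \|u\|=1\}.$$
Fix $\omega\in\mathbb R$ and a complex mean-zero function $u=g+\varepsilon h$, and put $f=(i\omega-L)u$. It suffices to prove $\|u\|\le CT_\kappa\|f\|$.

We have $\widehat{\mathcal E}(u)\le\|u\|\|f\|$. Lemma 1, (2.2) and (3.3) give $\|u\|^2\le C\xi^2\widehat{\mathcal E}(u)$. Thus $\tau_{\rm rel}\le C\xi^2$ for every admissible rate, and we may assume $K\le\xi$ from now on.

Put
$$\rho_0=\max\left\{|M|,\min\{\kappa N,\xi\sqrt K\}\right\},\qquad\Lambda=\max\{1,\kappa\sqrt K\},\qquad S=\Lambda\|u\|\|f\| .$$
Then $\rho_0\le\rho\le\Lambda\rho_0$. Our goal becomes
$$\|u\|^2\le C\,\frac{\xi^2}{N}\,S\quad(K\le20),\qquad\quad\|u\|^2\le C\,\xi K^{3/2}S\quad(20<K\le\xi).\tag{4.1}$$

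Let $L_0$, $\widehat{\mathcal E}_0$ and $\lambda_0$ refer to the dynamics with $\delta=1$ and $\rho=\rho_0$. Its switching rate satisfies
$$\mu(\varepsilon M)_+\le\lambda_0\le\mu(\varepsilon M)_++\mu\xi\sqrt K .\tag{4.2}$$
Between switches, this dynamics is a *growth process*, which we construct from independent Poisson marks.

- Each site receives *seeds* at rate $\mu$. A seed sets the spin to $\varepsilon$.
- Each directed bond receives *arrows* at rate $\gamma$. An arrow sets its head to $\varepsilon$ if its tail has spin $\varepsilon$.

A spin equal to $\varepsilon$ never changes. Write $\sigma(t)$ for the growth process, $\mathbb E^\varepsilon_\sigma$ for its expectation when started from $\sigma$, and
$$Z_t=\exp\left(-\int_0^t\lambda_0(\sigma(t'),\varepsilon)\,dt'\right)$$
for the probability of no switch along the path.

We will use the following reversal property. A path without switches has the same stationary weight as its time reversal with $\varepsilon$ replaced by $-\varepsilon$. This follows from the SDBC and the fact that the total rate does not depend on $\varepsilon$.

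**Lemma 3.** *Let $v$ be either $u(\cdot,+)$ or $u(\cdot,-)$. For each $\varepsilon$ and $t>0$ there is a complex number $\zeta$ with $|\zeta|=1$ such that*
$$\sum_\sigma\pi(\sigma)\,\mathbb E^\varepsilon_\sigma\left[Z_t\,|v(\sigma(t))-\zeta v(\sigma)|^2\right]\le CtS .\tag{4.3}$$

*Proof.* This is an energy estimate of Kipnis–Varadhan type [17]. Put $\omega_0=\omega/\delta$ and $\mathcal A=L_0-i\omega_0$. By (3.2),
$$\mathcal Au=-f/\delta+r,\qquad r=(\delta^{-1}-1)Hu+\mu(\rho-\rho_0)\varepsilon h .$$
The Cauchy–Schwarz inequality and $\rho\le\Lambda\rho_0$ give $|\langle w,r\rangle|^2\le CS\,\widehat{\mathcal E}_0(w)$ for every $w$. Also $\widehat{\mathcal E}_0(u)\le CS$.

The function $w_t=e^{t\mathcal A}u-u$ has norm at most $2\|u\|$, so
$$\frac12\frac d{dt}\|w_t\|^2=-\widehat{\mathcal E}_0(w_t)+\operatorname{Re}\langle w_t,\mathcal Au\rangle\le-\frac12\widehat{\mathcal E}_0(w_t)+CS .$$
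Hence $\|w_t\|^2+\int_0^t\widehat{\mathcal E}_0(w_{t'})\,dt'\le CtS$. For the stationary chain $X_t$ generated by $L_0$, it follows that
$$\mathbb E\left|u(X_t)-e^{i\omega_0t}u(X_0)\right|^2=\|w_t\|^2+2\int_0^t\widehat{\mathcal E}_0(u+w_{t'})\,dt'\le CtS .$$
Keeping only the paths with constant direction $\varepsilon$ gives (4.3) for $v=u(\cdot,\varepsilon)$. Keeping those with constant direction $-\varepsilon$ and reversing them gives (4.3) for $v=u(\cdot,-\varepsilon)$. ∎

By (2.2) and (3.3),
$$\|u\|^2\le C\operatorname{Var}u(\cdot,+)+C\operatorname{Var}u(\cdot,-)+\frac{CS}{\mu\|M\|}.\tag{4.4}$$
By (2.1), the last term is within the bounds (4.1). It remains to estimate $\operatorname{Var}v$ from (4.3).

### 4.2 Small rings

Let $K\le20$, $\varepsilon=+$ and $t=(\mu N)^{-1}+4N\asymp\xi^2/N$. With probability at least $c$, a seed appears before time $(\mu N)^{-1}$ and a chain of arrows then goes around the ring by time $t$. On this event, $\sigma(t)$ is the all-plus state $\mathbf 1$ for every initial state.

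Since $\lambda_0\le\mu N$, we also have $Z_t\ge c$. Thus
$$\operatorname{Var}v\le\|v-\bar\zeta v(\mathbf 1)\|^2\le CtS,$$
which proves the first part of (4.1). From now on $20<K\le\xi$.

### 4.3 Erasure of a block

We first bound the change in $M$ during growth. Suppose that a set $U$, made of $m$ arcs, contains both ends of every wall of $\sigma$. A site outside $U$ can flip only through a seed or through a chain of arrows running in one direction outside $U$. Such a chain starts at a seed outside $U$ or at an end of one of the arcs. Each source reaches at most $1+2t$ sites on average. Therefore, even conditionally on all marks inside $U$,
$$\mathbb E\,|M(\sigma(t))-M(\sigma)|\le2|U|+C(m+\mu Nt)(1+t).\tag{4.5}$$

Define a coarse count of walls by
$$n_b(\sigma)=b^{-1}\#\{x:\sigma\text{ is not constant on }[x,x+b]\}\le n(\sigma).$$
A family of walls at mutual distance at least $b$ has at most $n_b$ members. By taking a maximal such family, we can cover all walls with at most $n_b$ arcs of length $Cb$.

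The next lemma turns (4.3) into a bound on a sum of local moves over the whole ring.

**Lemma 4.** *Let $2\le b\le\min\{\xi,N/10\}$, $s\ge K$ and $sb^2\le A_0\xi^2$. Put*
$$\mathcal G=\{n_b\le s,\ |M|\le\xi\sqrt s\}.$$
*Let $a_x(\sigma,\sigma')\ge0$ be symmetric weights that vanish unless $\sigma,\sigma'\in\mathcal G$ and the two states agree outside $B_x$. Put $p_x(\sigma)=\sum_{\sigma'}a_x(\sigma,\sigma')/\pi(\sigma)$. Assume that $\sum_xp_x\le s$ and that one of the following holds.*

*(i) We have $\sum_{x\in I}p_x\le2$ for every arc $I$ of $b$ sites.*

*(ii) Every pair with $a_x>0$ agrees outside an open arc $(x,x')$ with $x'\le x+b$ and $\sigma_x=\sigma_{x'}$.*

*Then*
$$\sum_{x,\sigma,\sigma'}a_x(\sigma,\sigma')\,|v(\sigma)-v(\sigma')|^2\le C_{A_0}\,\frac{\xi^2}b\,S .$$

*Proof.* Put $t=17b$ and assume (i). Let $\Omega_x$ be the intersection of three independent events:

1. There is a seed in $(x+3b,x+4b]$ during $[0,b]$.
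2. There is no chain of rightward arrows from $x+b$ to $x+3b$ during $[0,b]$.
3. There is a chain of rightward arrows from $x$ to $x+4b$ during $[b,t]$.

The first has probability at least $cb^2/\xi^2$. By Markov's inequality, each of the others has probability at least $1/2$.

Take a pair with $a_x(\sigma,\sigma')>0$. Evolve both states with the same marks and with $\varepsilon=\sigma_x$. Discrepancies spread only along arrows and cannot pass $x$. On $\Omega_x$, they do not reach the seed before it appears, so they remain between $x$ and the seed. The third event then sets this whole arc to $\varepsilon$. Hence $\sigma(t)=\sigma'(t)$ on $\Omega_x$, and
$$|v(\sigma)-v(\sigma')|^2\le2Y^\varepsilon(\sigma)+2Y^\varepsilon(\sigma'),\qquad Y^\varepsilon(\sigma):=|v(\sigma(t))-\zeta v(\sigma)|^2 .\tag{4.6}$$

Let $\Theta(\sigma)$ be the sum of $p_y(\sigma)$ over those $y$ for which event 1 holds at $y$. That event is independent of $\Omega_x$ when $|y-x|\ge b$, so
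$$\mathbb E[\Theta(\sigma)\mid\Omega_x]\le4+\mu b^2s\le C_{A_0}.$$
Next apply (4.5), with $U$ made of $[x,x+4b]$ and the arcs covering the walls. Since $\mu Nt\le CK$, the conditional mean of $|M(\sigma(t))-M(\sigma)|$ given $\Omega_x$ is at most $Csb$.

Call $\sigma$ *tame* if $\Theta(\sigma)\le C'$ and $|M(\sigma(t))-M(\sigma)|\le C'sb$. For large $C'=C'(A_0)$, the states $\sigma$ and $\sigma'$ are both tame with conditional probability at least $1/2$. Since $M$ is monotone during growth, (4.2) shows that a tame $\sigma\in\mathcal G$ satisfies
$$-\log Z_t\le\mu t\,(2\xi\sqrt s+C'sb)\le C_{A_0}.$$

Multiply (4.6) by $a_x$ and by the indicator that $\Omega_x$ holds and both states are tame. Take expectations, sum, and use the symmetry of $a_x$. This gives
$$c\,\frac{b^2}{\xi^2}\sum a_x|v(\sigma)-v(\sigma')|^2\le4\sum_\varepsilon\sum_{\sigma\in\mathcal G}\pi(\sigma)\,\mathbb E\left[\Theta(\sigma)Y^\varepsilon(\sigma);\ \sigma\text{ tame}\right]\le C_{A_0}tS,$$
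where the last step is (4.3).

Under (ii), the discrepancies are enclosed from the start, and event 3 alone gives $\sigma(t)=\sigma'(t)$. Repeat the argument with this event as $\Omega_x$ and with the deterministic bound $\sum_xp_x\le s$ in place of $\Theta$. The result is $C_{A_0}stS\le C_{A_0}\xi^2S/b$. ∎

### 4.4 Typical configurations

We localize with a slowly varying cutoff, as in the IMS method for Schrödinger operators [18]. Let $A$ be large and $b=\lfloor\xi/\sqrt K\rfloor$. Let $\varphi$ equal $1$ on $[0,1/2]$, equal $0$ on $[1,\infty)$, and be linear in between. Put
$$\chi=\varphi\left(\frac{n_b}{AK}\right)\varphi\left(\frac{|M|}{A\xi\sqrt K}\right).$$

A block update changes $n_b$ by at most $2$ and $M$ by at most $2b$. It therefore changes $\chi$ by at most $C/(AK)$. If $\sigma$ is constant on $[x,x+b]$, then resampling $B_x$ changes it with probability at most $Cb^2/\xi^2$. Thus the weights $a_x^{\rm hb}$ satisfy
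$$p_x\le1/b,\qquad\sum_xp_x\le n_b+CK .$$

Apply (2.3) to $w=\chi v$. For a pair with $\chi(\sigma)\ge\chi(\sigma')$, write
$$w(\sigma)-w(\sigma')=\chi(\sigma')\,[v(\sigma)-v(\sigma')]+[\chi(\sigma)-\chi(\sigma')]\,v(\sigma).$$
The first term vanishes unless $\chi>0$ at both states, so Lemma 4(i) applies to it with $s=CA^2K$. The second vanishes unless $n_b(\sigma)\le AK$. We obtain
$$\operatorname{Var}(\chi v)\le CK\left[C_A\frac{\xi^2}bS+\frac{CAK}{(AK)^2}\|v\|^2\right]\le C_A\,\xi K^{3/2}S+\frac CA\|v\|^2 .\tag{4.7}$$

### 4.5 Atypical configurations

The set $\{\chi<1\}$ is contained in the union of
$$\mathcal U_1=\{M^2\ge\tfrac A4\xi^2(n+K)\},\qquad\mathcal U_2=\{n>AK/2\}\setminus\mathcal U_1 .$$
Below, $y$ runs over powers of two.

*Large magnetization.* Let $\mathcal U$ be a nonempty part of $\mathcal U_1$ on which $y\le|M|<2y$ and $M$ has a fixed sign. On $\mathcal U$ we have $n+K\le16y^2/(A\xi^2)$. Choose
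$$\varepsilon=-\operatorname{sign}M,\qquad t=A^{1/4}\xi^2/y .$$
Then $1\le t\le4A^{-1/4}\xi/\sqrt K$, where the first inequality uses $y\le N\le\xi^2$.

By (4.5), the mean change of $M$ is at most $C(n+K)t\le CA^{-3/4}y$. For large $A$, the event $\Omega$ that this change is at most $y/2$ has probability at least $1/2$. On $\Omega$ we have $\varepsilon M<0$ throughout, so (4.2) gives $Z_t\ge1/2$. By (4.3),
$$\tfrac14\langle|v|^2;\mathcal U\rangle\le CtS+2\sum_{\sigma\in\mathcal U}\pi(\sigma)\,\mathbb E^\varepsilon_\sigma\left[Z_t|v(\sigma(t))|^2;\Omega\right].$$

Reverse the paths in the last sum. They start from $y/2\le|M|<2y$, and their switching rate is at least $\mu y/2$. The sum is therefore at most
$$e^{-cA^{1/4}}\langle|v|^2;\ y/2\le|M|<2y\rangle .$$
Summing over $y$ and over the two signs gives
$$\langle|v|^2;\mathcal U_1\rangle\le C\xi S+Ce^{-cA^{1/4}}\|v\|^2 .\tag{4.8}$$

*Many walls.* Let $\mathcal U$ be a nonempty part of $\mathcal U_2$ on which $y\le n<2y$. Then $AK/4<y\le\xi^2$, and $|M|\le\xi\sqrt{Ay}$ on $\mathcal U$. Every $\sigma\in\mathcal U$ has at least $y/2$ domains of length at most $\ell=2N/y$. For such a domain $P$, let $\sigma^P$ be $\sigma$ with $P$ flipped.

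We connect $\sigma$ to $\sigma^P$ by a canonical path [19]. Put $b=\lfloor\xi/\sqrt y\rfloor+1$. Shorten $P$ from the right by $b-1$ sites at a time until at most $b-1$ sites remain, and then flip the remainder. There are at most $k=1+4K/\sqrt y$ steps. All states on the path lie in
$$\mathcal G'=\{n<2y,\ |M|\le2\xi\sqrt{Ay}\}.$$

Inside $\mathcal G'$, give each of the following moves and its reverse the weight $\pi$ of the starting state.

- *Shifts of a wall by $b-1$ sites.* Here $p_x\le1$, and $p_x>0$ requires that $[x,x+b]$ contain exactly one wall, at its first or last bond. Hence Lemma 4(i) holds, and $\sum_xp_x\le4y$.
- *Removals of a domain with at most $b-1$ sites.* Here Lemma 4(ii) holds, and $\sum_xp_x\le n+Nb/\xi^2\le2y+K$.

In both cases Lemma 4 applies with $s=4Ay$. Each step is used by at most $k$ paths, and its weight equals $\pi$ of their initial states. Therefore
$$\sum_{\sigma,P}\pi(\sigma)\,|v(\sigma)-v(\sigma^P)|^2\le C_Ak^2\xi\sqrt y\,S .$$

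A given state arises as $\sigma^P$ from at most $N\ell$ pairs $(\sigma,P)$, and $\pi(\sigma)\le\xi^{-2}\pi(\sigma^P)$. Consequently,
$$\frac y2\,\langle|v|^2;\mathcal U\rangle\le C_Ak^2\xi\sqrt y\,S+\frac{4K^2}y\|v\|^2 .$$
Dividing by $y/2$ and summing over $y>AK/4$ gives
$$\langle|v|^2;\mathcal U_2\rangle\le C_A\,\xi\sqrt K\,S+CA^{-2}\|v\|^2 .\tag{4.9}$$

Finally, $\operatorname{Var}v\le2\operatorname{Var}(\chi v)+2\langle|v|^2;\chi<1\rangle$. Insert (4.7)–(4.9) into (4.4), and choose $A$ large enough to absorb the terms in $\|v\|^2$. This proves (4.1) and the upper bounds of the Theorem. ∎

## 5. Lower Bound on the Autocorrelation Time

In this section we assume only that $\rho\ge\max\{|M|,\kappa N\}$. The case $\kappa=0$ then covers every admissible rate. By (3.4), we need a function $g$ that is correlated with $\sigma_1$ and has small $Q(g)$.

### 5.1 Small rings

For $N\le\xi$, let $g$ be the indicator of the all-plus state $\mathbf 1$. Then $\langle\sigma_1,g\rangle=\pi(\mathbf 1)\ge1/4$ and $\mathcal E(g)\le\mu N$. Moreover,
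$$|\langle h,Dg\rangle|=\frac{\mu\pi(\mathbf 1)}2\Big|\sum_j\left[h(\mathbf 1)+h(\mathbf 1^j)\right]\Big|\le\mu N\pi(\mathbf 1)|h(\mathbf 1)|+\sqrt{\mathcal E(g)\mathcal E(h)} .$$
Since $\rho(\mathbf 1)\ge N$, this gives $Q(g)\le C\mu N$. Thus $\tau_{\rm int}(\sigma_1)\ge c\xi^2/N$. From now on $N>\xi$.

### 5.2 An almost conserved observable

The operator $D$ moves every wall so as to enlarge the plus domains. We construct an observable that undoes this collective motion and ignores newly born domains.

Consider $\pm1$-valued step functions $\eta$ on the circle $\mathbb R/N\mathbb Z$. Let $\partial_i$ be the derivative with respect to the position of the $i$-th wall, taken in the direction that enlarges the plus set. Put
$$M(\eta)=\int\eta,\qquad X(\eta)=\frac{M(\eta)}{2n},$$
with $X=0$ when $n=0$. For $n>0$ we have $\sum_i\partial_iX=1$, so $X$ measures the collective displacement.

Fix the window $[0,W]$, where $W=\lfloor\xi/2\rfloor$. The $k$ walls in its interior divide it into $k+1$ *pieces*. A piece $P$ has a length $\ell_P$ and a growth velocity $v_P=\sum_i\partial_i\ell_P\in\{0,\pm1,\pm2\}$. Let $[\,\cdot\,]_a$ denote truncation to $[-a,a]$. For $x\in\mathbb R$, put
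$$\tilde\ell_P=\ell_P-[v_Px]_{\ell_P/2}\in[\ell_P/2,\,3\ell_P/2].$$

We define $F(\eta,x)$ recursively. For $k\le1$, put
$$F(\eta,x)=\Big[4\sum_P\operatorname{sign}(P)\,\tilde\ell_P\Big]_W .$$
For $k\ge2$, take independent variables $U_P$ uniform on $[0,1]$. Let $q_P$ be the probability that $P$ minimizes $\log\tilde\ell_P+U_P$, and put
$$F(\eta,x)=\sum_Pq_P\,F(\eta^P,x),$$
where $\eta^P$ is $\eta$ with $P$ flipped. This is a randomized version of the removal of the shortest domain studied by Bray, Derrida and Godrèche [20].

We have $|F|\le W$. If $k=0$, or if $k=1$ and one piece has length at most $W/20$, then $F$ is $W$ times the sign of the longest piece. If $k\ge2$, only pieces with $\ell_P\le9\ell_{\min}$ can be selected, where $\ell_{\min}$ is the shortest length.

**Lemma 5.** *There is an absolute constant $C$ with the following properties.*

*(a) For $k\ge1$ and every piece $P$, we have $|F(\eta,x)-F(\eta^P,x)|\le C^k\ell_P$.*

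*(b) $F$ is locally Lipschitz in the wall positions and in $x$, with $|\partial_iF|,|\partial_xF|\le C^k$.*

*(c) If $k=0$, or if the second shortest piece is longer than $100|x|$, then the derivative of $F$ in the direction $\sum_i\partial_i+\partial_x$ is zero.*

*Proof.* Let $A_k$ bound both the ratio in (a) and $|\partial_iF|$, for configurations with at most $k$ walls in the window. We can take $A_1=40$. For $k\ge2$ and distinct pieces $P,P'$, we claim that
$$|F(\eta^P,x)-F(\eta^{P'},x)|\le A_{k-1}(\ell_P+\ell_{P'}).\tag{5.1}$$
There are three cases.

- If the pieces are not adjacent, compare both states with $(\eta^P)^{P'}=(\eta^{P'})^P$ and use (a).
- If they are adjacent and both interior, the two states differ by moving one wall a distance $\ell_P+\ell_{P'}$.
- If they are adjacent and one touches an end of the window, the two states differ by flipping the single piece $P\cup P'$.

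Averaging (5.1) over the selected piece gives (a) with constant $10A_{k-1}$.

Let $P_0$ be a shortest piece. Since $\sum_Pq_P=1$,
$$\partial_iF=\sum_Pq_P\,\partial_iF(\eta^P,x)+\sum_P(\partial_iq_P)\left[F(\eta^P,x)-F(\eta^{P_0},x)\right].$$
Moving a wall changes two of the numbers $\log\tilde\ell_P$, each at speed at most $3/\ell_{\min}$. Shifting a uniform variable by $d$ changes its law by at most $d$ in total variation. Hence $\sum_P|\partial_iq_P|\le12/\ell_{\min}$, and (5.1) gives $A_k\le121A_{k-1}$. The same computation applies to $\partial_xF$, with $\sum_P|\partial_xq_P|\le8(k+1)/\ell_{\min}$. By (a), $F$ is also continuous when a wall crosses an end of the window. This proves (a) and (b).

For (c), suppose first that all pieces are longer than $4|x|$. Then $\tilde\ell_P=\ell_P-v_Px$ is constant in the stated direction. This remains true at all later stages of the recursion, because pieces only merge.

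Otherwise one piece has length at most $4|x|$ and all the others are longer than $100|x|$. If $k=1$, then $F$ is locally constant. If $k\ge2$, the short piece is selected with probability one, and we return to the first case. ∎

Now put $\Phi(\eta)=F(\eta,X(\eta))$. Identify a lattice state $\sigma$ with the step function equal to $\sigma_j$ on $(j-1,j)$. Its *cell* consists of the step functions obtained by moving each wall by less than $1/2$. We define $g(\sigma)$ to be the uniform average of $\Phi$ over this cell.

If $[0,W]$ contains no wall, then $g=W\sigma_1$. Since $|g|\le W$,
$$\langle\sigma_1,g\rangle\ge W\left(1-\frac{W+1}\xi\right)\ge c\xi .\tag{5.2}$$
It remains to prove that
$$Q(g)\le C(1+\Delta),\qquad\Delta=\frac\xi{K^{3/2}+\kappa K^2}.\tag{5.3}$$

### 5.3 Action of the lattice dynamics

Let $k_*$ be the number of walls in $[-2,W+2]$, and let $\Gamma=C^{k_*+1}$ with $C$ large. By Lemma 5(b), $|\partial_i\Phi|$ is bounded on the cell by
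$$e_i=\Gamma\left(1\{\text{wall }i\text{ is in }[-2,W+2]\}+1/n\right).$$
The same bound holds on the cells obtained by one wall move.

For a birth $\sigma\to\sigma^j$, put
$$d_j(\sigma)=\Gamma\left(1\{-2\le j\le W+3\}+\frac1{n+1}+\frac{|M|}{(n+1)^2}\right).$$
Couple the two cells by giving the old walls the same displacements. The new domain has length less than $2$. If $n>0$, it changes $X$ by at most $C(1/n+|M|/n^2)$. If $n=0$, then $F$ does not depend on $x$ before the birth. Lemma 5(a) and (b) therefore give $|\nabla_jg|\le Cd_j$. For the two new walls we also have $e_i(\sigma^j)\le Cd_j(\sigma)$.

It follows that $\mathcal E(g)\le CR$, where
$$R=\Big\langle\sum_ie_i^2+\xi^{-2}\sum_jd_j^2\Big\rangle .$$

Suppose that $[0,W]$ contains a wall. Let $\ell_*$ be the second smallest gap in the sequence formed by $0$, the walls in $[0,W]$, and $W$. Gaps of length zero are allowed. If $[0,W]$ contains no wall, put $\ell_*=\infty$.

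On the cell, the second shortest piece has length at least $\ell_*-1$, and $|X|\le|M|/(2n)+1/2$. By Lemma 5(c), the cell average $\bar g'$ of $\sum_i\partial_i\Phi$ satisfies
$$|\bar g'|\le V_0:=\Gamma\,1\{\ell_*<\infty,\ \ell_*\le50|M|/n+51\}.$$

We now compare $Dg$ with $\bar g'$. Let $\sigma^{i,\pm}$ be the state obtained by moving wall $i$ one step in the direction $\pm\partial_i$. Call this move *blocked* if it would remove a singleton. Let $\bar g_{i,\pm}$ be the average of $\Phi$ over the corresponding face of the cell, so that
$$\bar g'=\sum_i(\bar g_{i,+}-\bar g_{i,-}).$$
For an unblocked move, put
$$I_{i,\pm}=\tfrac12\left[g(\sigma)+g(\sigma^{i,\pm})\right]-\bar g_{i,\pm} .$$
Then $|I_{i,\pm}|\le Ce_i$ and $I_{i,+}(\sigma)=I_{i,-}(\sigma^{i,+})$. The contribution of wall moves to $Dg$ is exactly
$$\bar g'+\sum_{\rm unblocked}\pm I_{i,\pm}-\sum_{\rm blocked}\pm(\bar g_{i,\pm}-g).$$

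Wall moves preserve $\pi$. After summation by parts, the middle sum therefore contributes at most $C\sqrt{R\,\mathcal E(h)}$ to $\langle h,Dg\rangle$.

The blocked terms, together with the contributions of births and deaths, add at most
$$C\xi^{-2}\sum_{\text{births }(\sigma,j)}\pi(\sigma)\,d_j(\sigma)\left(|h(\sigma)|+|h(\sigma^j)|\right).$$
Use $|h(\sigma^j)|\le|h(\sigma)|+|\nabla_jh|$ and the Cauchy–Schwarz inequality. With $V_1=\xi^{-2}\sum_jd_j$, we obtain
$$|\langle h,Dg\rangle|\le C\sqrt{R\,\mathcal E(h)}+C\langle|h|,V_0+V_1\rangle .$$
Lemma 1 and (2.2) give $\mathcal E(h)+\delta\mu\langle h,\rho h\rangle\ge c\xi^{-2}\langle h,(1+\rho)h\rangle$. Hence
$$Q(g)\le CR+C\xi^2\Big\langle\frac{V_0^2+V_1^2}{1+\rho}\Big\rangle .\tag{5.4}$$

### 5.4 Equilibrium averages

Cut the ring at position $-3$. The resulting free-chain distribution $\pi'$ has independent walls, and $\pi\le2\pi'$. Let $M'$ and $n'$ be the magnetization and the number of walls on the sites $W+3,\dots,N-3$. Put
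$$\hat n=n'+1,\qquad Y=\frac{|M'|+\xi}{\hat n}.$$
Under $\pi'$, the pair $(\hat n,Y)$ is independent of $(\Gamma,\ell_*)$. We have $|M|\le\hat nY$ and $n+1\ge\hat n$.

For every fixed $p$, the following bounds hold in $L^p(\pi')$:
$$\|\Gamma\|_p\le C_p,\qquad\|1/\hat n\|_p\le\frac{C_p}K,\qquad\|\hat nY\|_p\le C_p\xi\sqrt K,\qquad\|Y\|_p\le\frac{C_p\xi}{\sqrt K}.$$
The first two are binomial estimates. The third follows by summing
$$\langle\sigma_{j_1}\cdots\sigma_{j_{2p}}\rangle'=\theta^{(j_2-j_1)+\dots+(j_{2p}-j_{2p-1})}$$
over ordered indices. The fourth follows from Hölder's inequality.

These bounds give
$$R\le C(1+\xi/K^2)\le C(1+\Delta).$$
Since $M^2/(1+\rho)\le\min\{|M|,M^2/(\kappa N)\}$, they also give
$$\xi^2\Big\langle\frac{V_1^2}{1+\rho}\Big\rangle\le C+\frac C{K^2}\min\left\{\xi\sqrt K,\frac\xi\kappa\right\}\le C(1+\Delta).$$

To estimate $V_0$, we use the bound
$$\langle\Gamma^2;\ell_*\le y\rangle'\le Cy^2/\xi^2\qquad(y\ge1).\tag{5.5}$$
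This is trivial for $y\ge W/2$. For smaller $y$, the event requires $m\ge2$ walls in $[0,W]$. Their positions are determined by the choice of two gaps, the lengths of those gaps, and the positions of $m-2$ walls. There are thus at most
$$\frac{(m+1)^2(y+1)^2(W+1)^{m-2}}{(m-2)!}$$
possibilities. Each has probability at most $(2\xi)^{-m}$, and $\Gamma^2\le C^{m+5}$. Summing over $m$ proves (5.5).

By (5.5), the event $\ell_*\le102$ contributes at most $C$ to $\xi^2\langle V_0^2/(1+\rho)\rangle$. If $\ell_*>102$ and $V_0\ne0$, then $|M|\ge n\ell_*/100$ and $n\ge\hat n/2$. In that case
$$\ell_*\le200Y,\qquad\rho\ge c(\hat n\ell_*+\kappa N).$$
Split according to $y\le\ell_*<2y$, with $y$ a power of two. Independence and (5.5) give
$$\xi^2\Big\langle\frac{V_0^2}{1+\rho}\Big\rangle\le C+C\Big\langle\sum_{y\le200Y}\frac{y^2}{\hat ny+\kappa N}\Big\rangle'\le C+C\min\left\{\Big\langle\frac Y{\hat n}\Big\rangle',\frac{\langle Y^2\rangle'}{\kappa N}\right\}\le C(1+\Delta).$$

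This proves (5.3). By (3.4) and (5.2),
$$\tau_{\rm int}(\sigma_1)\ge\frac{c\,\xi^2}{1+\Delta}\ge cT_\kappa ,$$
which completes the proof of the Theorem. ∎

## 6. Summary and Discussion

We have determined the order of the relaxation time of the Ising ring under the SDBC, for the three switching rates of [7] and for all sizes. For $N\asymp\xi$, the TCV and SH$_2$ types relax every observable in time $O(\xi)$, so the change of the dynamical exponent is a property of the whole chain. If the thermodynamic limit is taken first, the exponent is $2$ for every switching rate. The TCV type is optimal among these rates up to a constant factor, and it gives an unbounded gain over the Glauber dynamics exactly when $1\ll N\ll\xi^{5/3}$.

The proofs suggest a simple picture. With the TCV type, the direction reverses after the walls have moved a distance $b\sim\xi/\sqrt K$. This oscillation decorrelates the magnetization but leaves the pattern of domains in place. A wall is displaced permanently only when a new domain nucleates within distance $b$ and merges with it. In one run this has probability about $\mu b^2\sim1/K$. The wall therefore diffuses with constant $b/K\sim\xi K^{-3/2}$, and it needs time $\xi K^{3/2}$ to travel one correlation length. At $K\sim\xi^{2/3}$, ordinary thermal diffusion takes over.

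The magnetization alone can thus give a misleading measure of efficiency. For the TCV type with $\xi\le N\le\xi^{5/3}$, the Theorem and Proposition 2 give
$$\frac{\tau_{\rm int}(\sigma_1)}{\tau_{\rm int}(M)}\ge cK^2 .$$

We have not determined the dependence of the constants on $\delta$, the limiting crossover functions, or the total variation mixing time from the worst initial state. The limit $\xi\to\infty$ at fixed $K$, where one expects a nucleation and growth process with global reversals, is a natural setting for the crossover functions and for the complex eigenvalues suggested by the simulations in [7].

## References

1. R. J. Glauber: J. Math. Phys. **4** (1963) 294.
2. R. Masaoka, T. Soejima, and H. Watanabe: arXiv:2502.09908.
3. P. Diaconis, S. Holmes, and R. M. Neal: Ann. Appl. Probab. **10** (2000) 726.
4. F. Chen, L. Lovász, and I. Pak: Proc. 31st ACM Symp. Theory of Computing (1999) 275.
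5. K. S. Turitsyn, M. Chertkov, and M. Vucelja: Physica D **240** (2011) 410.
6. H. C. M. Fernandes and M. Weigel: Comput. Phys. Commun. **182** (2011) 1856.
7. Y. Sakai and K. Hukushima: J. Phys. Soc. Jpn. **82** (2013) 064003; arXiv:1301.4801.
8. M. Vucelja: Am. J. Phys. **84** (2016) 958.
9. F. Faizi, G. Deligiannidis, and E. Rosta: arXiv:1911.00883.
10. J. Bierkens and G. Roberts: Ann. Appl. Probab. **27** (2017) 846.
11. C. Andrieu and S. Livingstone: Ann. Statist. **49** (2021) 1958.
12. P. Gagnon and F. Maire: arXiv:2405.15952.
13. A. Eberle and F. Lörler: arXiv:2607.10801.
14. J. L. Lebowitz: Commun. Math. Phys. **35** (1974) 87.
15. Ş. Nacu: Probab. Theory Relat. Fields **127** (2003) 177.
16. D. Wei: Sci. China Math. **64** (2021) 507; arXiv:1811.11904.
17. C. Kipnis and S. R. S. Varadhan: Commun. Math. Phys. **104** (1986) 1.
18. B. Simon: Ann. Inst. H. Poincaré A **38** (1983) 295.
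19. P. Diaconis and D. Stroock: Ann. Appl. Probab. **1** (1991) 36.
20. A. J. Bray, B. Derrida, and C. Godrèche: Europhys. Lett. **27** (1994) 175.
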